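# The Sharp Frontier of Collateral Damage in Steering Gaussian Activations

Claude

*Autonomous unpublished manuscript*

## Abstract

Activation steering should induce a behavior while leaving the other features of a representation almost unchanged. We determine the best possible guarantee when the activations are Gaussian, the dictionary of $m$ linear features is arbitrary, and the behavior is an arbitrary Borel set. Suppose that the behavior has base rate $a$ and that no $k$ features predict it, where $(\log m)^r\ll k\ll(\log m)^{r+1}$ for a fixed integer $r\ge0$. As $m\to\infty$, the success rate that can be guaranteed while moving every feature by at most $\varepsilon$ times its root mean square is exactly
$$\Phi\big(\Phi^{-1}(a)+\varepsilon\sqrt{r+2}\big),$$
where $\Phi$ is the standard normal distribution function. A polynomial-time algorithm with query access to the behavior attains this rate to any fixed accuracy. It also preserves the activation norm if the behavior is scale invariant and the effective dimension is much larger than $\log m$. The proof rests on a new sharp form of Gaussian isoperimetry for polytope norms. In the same model, every behavior with a fixed positive base rate can be induced with high probability by clamping polylogarithmically many features and then moving each feature by at most $\varepsilon$.

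## 1. Introduction

Editing an internal activation is an inexpensive way to change what a language model does. The edit may add a vector (Turner et al., 2023), rotate the activation (Vu & Nguyen, 2025), or clamp a dictionary feature (Templeton et al., 2024). Since features are stored in superposition (Elhage et al., 2022), such an edit also moves features that were meant to stay fixed.

Nguyen et al. (2026) call this *collateral damage*. Their method, COAST, minimizes it over norm-preserving edits with a prescribed alignment to a target direction. They consider a quadratic damage, as well as the worst change over a family of features. Their motivation is the observed trade-off between steering success and model performance. Optimizing one edit toward one direction does not settle the question behind that trade-off: **how much collateral damage does a given success rate require?**

The question is difficult because a behavior is decided by the rest of the network and need not be linear. The features can also be numerous and strongly correlated. For Gaussian activations, classical isoperimetry guarantees success $\Phi(\Phi^{-1}(a)+\varepsilon)$ with damage $\varepsilon$. This is tight when the behavior is a threshold on a single feature. In that case, however, the feature being moved is the target itself.

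In this paper, we answer the question in the Gaussian model for behaviors that few features fail to predict. The worst-case answer, as $m\to\infty$, is a staircase.

| No $k$ features predict the behavior | Best guaranteed success at damage $\varepsilon$ |
|---|---|
| $1\ll k\ll\log m$ | $\Phi(\Phi^{-1}(a)+\sqrt2\,\varepsilon)$ |
| $\log m\ll k\ll(\log m)^2$ | $\Phi(\Phi^{-1}(a)+\sqrt3\,\varepsilon)$ |
| $(\log m)^r\ll k\ll(\log m)^{r+1}$ | $\Phi(\Phi^{-1}(a)+\sqrt{r+2}\,\varepsilon)$ |

In particular, a behavior with fixed positive base rate that no polylogarithmic set of features predicts can be induced with probability tending to one and damage tending to zero. Unavoidable damage therefore certifies that a few features carry information about the behavior.

We introduce *SHift-and-transpORt stEering* (SHORE), which approaches the staircase using only membership queries. We also give an explicit bound on the number of features that must be clamped to steer an arbitrary behavior. All results concern linear features of Gaussian activations. We make no empirical claims.

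## 2. Related Work

**Collateral damage in steering.** Recent studies predict the side effects of steering from feature statistics (Duan, 2026) and measure behavior–capability frontiers (Raj, 2026). Bailey et al. (2024) show experimentally that behaviors can be induced while evading activation monitors. Concentration of measure has been used to explain adversarial examples (Mahloujifar et al., 2019). Our guarantee improves on ordinary concentration by a factor that we determine exactly.

**Isoperimetry and juntas.** The baseline inequality is due to Sudakov & Tsirelson (1974) and Borell (1975), and its functional form to Bobkov (1997). For independent coordinates, the method of Kahn et al. (1988) and Friedgut (1998) gives influence inequalities in Gaussian space (Keller et al., 2012).

The closest result to ours is by Austin (2016). He shows that $\ell_\infty$-Lipschitz functions on connected, locally connected product spaces are close to functions of boundedly many coordinates, and he notes a Gaussian analogue. This covers orthonormal dictionaries and gives no sharp isoperimetric profile. We show that for general dictionaries the number of features must grow with $m$.

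De et al. (2024) sparsify suprema of Gaussian processes with error proportional to the expected supremum, which can be of order $\sqrt{\log m}$ here. We treat all Lipschitz functions with constant error. Eldan (2018) studies Gibbs measures under a related low-complexity hypothesis on gradients.

**Techniques we borrow.** We use the semigroup proof of Bobkov's inequality (Bakry & Ledoux, 1996) and Bakry's (1985) self-improvement argument. The new ingredient is a pointwise curvature bound, Lemma 3. SHORE uses the transport algorithm of Beigi et al. (2025). Its dimension reduction follows ideas from low-rank tensor approximation (Fernandez de la Vega et al., 2005) and linear junta testing (De et al., 2021).

## 3. Shift-and-Transport Steering (SHORE)

### 3.1 Steering with a collateral budget

Let $h\sim N(\mu,\Gamma)$ in $\mathbb R^p$, with $\Gamma\succ0$ and second moment $\Sigma=\Gamma+\mu\mu^\top$. A *dictionary* is a list $f_1,\dots,f_m$, with $m\ge3$, normalized by $f_i^\top\Sigma f_i\le1$. The *damage* of an edit $\Delta$ is
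$$\|\Delta\|_{\mathcal F}=\max_i|f_i^\top\Delta|.$$
Every feature counts, including those related to the target. For any probability weights $w_i$, the quadratic damage $\sum_iw_i(f_i^\top\Delta)^2$ of Nguyen et al. is at most $\|\Delta\|_{\mathcal F}^2$.

A *behavior* is a Borel set $A\subseteq\mathbb R^p$, such as the activations on which the model refuses. It is *scale invariant* if $tA=A$ for all $t>0$. An edit $h\mapsto x$ *succeeds at budget $\varepsilon$* if $x\in A$ and $\|x-h\|_{\mathcal F}\le\varepsilon$. The *effective dimension* is $p_{\rm eff}=\operatorname{tr}\Sigma/\|\Gamma\|_{\rm op}$.

Write $h=\mu+\Gamma^{1/2}X$, replace $f_i$ by $\Gamma^{1/2}f_i$, and replace $A$ by its preimage. This gives a *whitened instance*, with $X\sim N(0,I_p)$ and $|f_i|\le1$. Whitening preserves damage and success. In whitened coordinates, define
$$K(\varepsilon,R)=\{\Delta:\ \|\Delta\|_{\mathcal F}\le\varepsilon,\ |\Delta|\le\varepsilon R\}.$$

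### 3.2 Measuring what a few features explain

For $S\subseteq[m]$, let
$$a_S=\mathbb P\big(h\in A\mid f_i^\top h,\ i\in S\big).$$
This is the best prediction of the behavior from those features. We say that no $k$ features predict $A$ when $\mathbb E|a_S-a|$ is small for all $|S|\le k$.

For $c\ge0$, put $\Psi_c(a)=\Phi(\Phi^{-1}(a)+c)$, extended continuously to $[0,1]$. This function is increasing and concave in $a$, and $1$-Lipschitz in $c$.

### 3.3 SHORE optimization on the budget set

SHORE first optimizes a smoothed behavior over the budget set. It then enters the behavior itself by a very short move. For $\rho^2+\sigma^2=1$ and a standard Gaussian $Z$, define
$$b(y)=\mathbb P(\rho y+\sigma Z\in A).$$

> **Algorithm 1: SHORE**
>
> **Input:** $h$, $\mu$, $\Gamma$, the dictionary, a membership oracle for $A$, and parameters $\varepsilon_0,R,\theta,\sigma$.
>
> 1. **Split.** Whiten $h$ to $X$. Draw $\xi\sim N(0,I_p)$, and set $Y=\rho X+\sigma\xi$ and $Z=\sigma X-\rho\xi$.
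> 2. **Shift.** Without using $Z$, find $\Delta\in K(\varepsilon_0,R)$ that maximizes $b(Y+\Delta)$ up to $\theta$.
> 3. **Transport.** Move $Z$ to a nearby $Z'$ with $X':=\rho(Y+\Delta)+\sigma Z'\in A$.
>
> **Output:** $h'=\mu+\Gamma^{1/2}X'$, or $|h|\,h'/|h'|$ to preserve the norm. Output $h$ if a step fails.

The vectors $Y$ and $Z$ are independent standard Gaussians, and $X=\rho Y+\sigma Z$. We count real arithmetic operations and membership queries. The shift step is nonconvex, but it can be solved globally to any fixed accuracy.

**Lemma 1 (Shift).** *Fix $\varepsilon_0,R,\theta,\sigma,\delta$. For every $Y$, step 2 can be carried out with probability at least $1-\delta$ in $C\cdot\mathrm{poly}(p,m)$ operations. The constant $C$ depends only on the fixed parameters.*

The proof is in Appendix A.4.

For step 3, Beigi et al. (2025) give the following algorithm. Given membership access to a set $B$ of Gaussian measure $\theta$, it maps a standard Gaussian $Z$ to $Z'\in B$ in expected time $\mathrm{poly}(p/\theta)$, with $\mathbb E|Z'-Z|^2=O(\log(2/\theta))$. Markov's inequality gives the form that we use.

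**Fact 1 (Transport).** *For $\theta,\delta>0$ there is $L$ such that, whenever $B$ has Gaussian measure at least $\theta$, one can find $Z'\in B$ with $|Z'-Z|\le L$ in $L\cdot\mathrm{poly}(p)$ operations, with probability at least $1-\delta$.*

## 4. Theoretical analysis of SHORE

We first prove that good edits exist, then that SHORE finds them, and finally that the guarantee cannot be improved. Throughout, $r\ge0$ is an integer, $\varepsilon>0$, and $\delta\in(0,1)$.

**Theorem 1 (Isoperimetry beyond a few features).** *There is $R=R(r,\varepsilon,\delta)$ with the following property. Every whitened instance has a set $S$ with $|S|\le R(\log m)^r$ such that*
$$\mathbb P\big(X\in A+K(\varepsilon,R)\big)\ \ge\ \mathbb E\,\Psi_{\varepsilon\sqrt{r+2}}(a_S)-\delta .$$

The proof is in Appendices A.1–A.3. The gradient of the distance to $A$ lies essentially in the convex hull of the signed features. After we project out $R(\log m)^r$ suitable features, its Hermite coefficients of degree at most $r$ become negligible. Tensor powers turn this spectral information into a pointwise inequality. That inequality raises the effective curvature of Gaussian space from $1$ to $r+2$.

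**Theorem 2 (Guarantee for SHORE).** *There are a constant $C$ and parameters for Algorithm 1, depending only on $r,\varepsilon,\delta$, such that the following holds. For every Gaussian activation law, dictionary and behavior, some set $S$ with $|S|\le C(\log m)^r$ satisfies*
$$\mathbb P\big(x\in A,\ \|x-h\|_{\mathcal F}\le\varepsilon\big)\ \ge\ \mathbb E\,\Psi_{\varepsilon\sqrt{r+2}}(a_S)-\delta,$$
*where $x=h'$ is the output. The algorithm uses $C\cdot\mathrm{poly}(p,m)$ operations and does not need to know $S$. If $A$ is scale invariant and $p_{\rm eff}\ge C\log m$, the same bound holds for the norm-preserving output.*

The proof is in Appendix A.4.

**Theorem 3 (Optimality).** *Fix also $a\in(0,1)$. There is $c>0$ such that, for all large $m$ and all $p\ge(\log m)^{r+2}$, there are $m$ unit features and a scale-invariant behavior $A$ with the following properties for $h\sim N(0,I_p)$.*

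1. *$\mathbb E\,|\mathbb P(h\in A\mid P_Vh)-a|\le\delta$ for every subspace $V$ of dimension at most $c(\log m)^{r+1}$, where $P_V$ is the orthogonal projector.*
2. *$\mathbb P(\exists x\in A:\|x-h\|_{\mathcal F}\le\varepsilon)\le\Psi_{\varepsilon\sqrt{r+2}}(a)+\delta$.*

The proof is in Appendix A.5. The second statement applies to all edits, regardless of their norm or computational cost.

**Corollary 1 (The frontier).** *Fix $r,\varepsilon$ and $a\in(0,1)$. Let $k/(\log m)^r\to\infty$ and $k/(\log m)^{r+1}\to0$ as $m\to\infty$. Consider sequences of Gaussian instances with*
$$\max_{|S|\le k}\mathbb E|a_S-a|\to0.$$
*On every such sequence, success $\Psi_{\varepsilon\sqrt{r+2}}(a)-o(1)$ is attainable at budget $\varepsilon$. On some such sequence, no rule exceeds $\Psi_{\varepsilon\sqrt{r+2}}(a)+o(1)$. Both statements hold for norm-preserving rules among scale-invariant instances with $p_{\rm eff}/\log m\to\infty$.*

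*Proof.* Apply Theorems 2 and 3 with $\delta$ tending to zero sufficiently slowly, and use the uniform continuity of $\Psi_c$. ∎

**Explicit bounds.** Our proof does not quantify the constants in Theorems 1 and 2. The next result gives up the sharp profile and is explicit for every $m$.

**Theorem 4 (Junta theorem for arbitrary dictionaries).** *Let $h$ be Gaussian, let $G$ be $1$-Lipschitz for $\|\cdot\|_{\mathcal F}$, and let $d,j\ge1$ be integers. There are a set $S$ and a function $M$ of the features in $S$ such that*
$$|S|\le4^jd^2e^{2d}\Big(1+\frac{\log m}{d}\Big)^d,\qquad \mathbb P\Big(|G(h)-M|\ge\frac{4j}{\sqrt d}\Big)\le2^{1-j}.$$

Accuracy $\varepsilon$ at fixed confidence thus needs $O_\varepsilon\big((\log m)^{O(1/\varepsilon^2)}\big)$ features. An exponent of order $1/\varepsilon^2$ is necessary at confidence $0.99$ (Appendix A.6).

To *clamp* $S$ means to move $h$ within $\operatorname{span}\{\Gamma f_i:i\in S\}$ until the features in $S$ take prescribed values. Every other feature then changes exactly as linear regression on $S$ predicts.

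**Corollary 2 (Clamping is universal).** *Let $h$ be Gaussian and $\mathbb P(h\in A)=a>0$. Put $j=\lceil\log_2(4/(a\delta))\rceil$ and $d=\lceil64j^2/\varepsilon^2\rceil$. There are $O_{a,\varepsilon,\delta}((\log m)^d)$ features, and fixed values for them, such that with probability at least $1-\delta$ the clamped activation can be moved into $A$ with damage at most $\varepsilon$.*

The clamp itself is not counted in the budget, and it need not preserve the norm. Both results are proved in Appendix A.6.

**Remark 1 (The distribution matters).** Let $h$ be uniform on $\{\pm1\}^p$, use the coordinate features, and let $A$ be the even-parity vertices. No $p-1$ features predict $A$, yet no odd vertex can be moved into $A$ with damage below $2$. Some assumption on the activation law is therefore necessary.

## 5. Conclusions

For Gaussian activations, the worst-case trade-off between steering success and collateral damage is governed by the number of features needed to predict the behavior. Each further factor of $\log m$ in that number adds one to the squared slope of the frontier in probit coordinates. Membership queries suffice to approach this frontier in polynomial time. Useful constants for SHORE, and extensions to other activation laws, remain open.

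## Impact Statement

These results bear on both control and monitoring. In the Gaussian model, a behavior that has no sparse predictor can be changed while every monitored linear feature barely moves. Small feature changes should therefore not be taken, by themselves, as evidence that behavior is preserved.

## Appendix A. Technical Proofs

We work in whitened coordinates. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or tensor. Expectations of functions are taken at a standard Gaussian point.

### A.1 Gaussian tools and the choice of features

Let $U_\rho F(x)=\mathbb EF(\rho x+\sigma Z)$, where $\rho^2+\sigma^2=1$. Let $H_j(z)=(-1)^je^{|z|^2/2}\nabla^je^{-|z|^2/2}$ be the Hermite tensor. We use three standard facts.

**(H1)** We have $\mathbb E\langle T,H_j\rangle^2\le j!\,|T|^2$. For bounded $F$,
$$\nabla^jU_\rho F(x)=(\rho/\sigma)^j\,\mathbb E[F(\rho x+\sigma Z)\otimes H_j(Z)],$$
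and this tensor has norm at most $(\rho/\sigma)^j\sqrt{j!}\,\sup|F|$.

**(H2)** For smooth $F$ with bounded derivatives, put $c_l=|\mathbb E\nabla^lF|^2/l!$. Then $\mathbb E|F|^2=\sum c_l$ and $\mathbb E|\nabla F|^2=\sum lc_l$. By Cauchy–Schwarz,
$$(\mathbb E|\nabla F|^2)^2\le\mathbb E|F|^2\cdot\mathbb E(|\nabla F|^2+|\nabla^2F|^2).\tag{1}$$
For Lipschitz $F$, the Hermite expansion also gives $\|U_\rho F-F\|_2\le\sqrt{1-\rho}\,\operatorname{Lip}F$.

**(H3)** (Nelson, 1973) For $q=1+\rho^{-2}$, we have $\|U_\rho F\|_q\le\|F\|_2$. A polynomial $P$ of degree $j$ satisfies $\|P\|_q\le(q-1)^{j/2}\|P\|_2$ for $q\ge2$.

Given $S$, let $V=\operatorname{span}\{f_i:i\in S\}$, and let $\Pi$ be the projector onto $V^\perp$. Write $x=(y,z)\in V\oplus V^\perp$, and write $\mathbb E_y$ for conditional expectation given $y$. Thus $a_S=\mathbb E_y\mathbf 1_A$.

**Lemma 2 (Greedy selection).** *Let $\zeta$ be a random vector in $\operatorname{conv}\{\pm f_i\}$, and let $k>0$. Some $S$ with $|S|\le k$ satisfies*
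$$\max_i\mathbb E\langle f_i,\Pi\zeta\rangle^2\le1/k,\qquad \big|\mathbb E[\Pi\zeta\otimes\Pi\zeta]\big|^2\le1/k.$$

*Proof.* Start with $S=\emptyset$. While some $i$ violates the first bound, add it to $S$. This lowers $\mathbb E|\Pi\zeta|^2$ by $\mathbb E\langle f_i,\Pi\zeta\rangle^2/|\Pi f_i|^2>1/k$. The initial value is at most one, so there are at most $k$ steps.

The second quantity equals $\mathbb E\langle\zeta',\Pi\zeta\rangle^2$ for an independent copy $\zeta'$. Convexity in $\zeta'$ bounds it by the first. ∎

### A.2 A pointwise curvature inequality

In this subsection and the next, every object belongs to a sequence indexed by $n$. The dimension may vary with $n$, and limits are as $n\to\infty$.

Call a sequence of smooth tensor-valued functions $F$ *tame* if $\sup_n\sup_x|\nabla^jF(x)|<\infty$ for every $j\ge0$. By the product and chain rules, tameness is preserved by differentiation, by tensor products, by contractions between two factors, and by composing a scalar with a fixed smooth function.

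For a random tensor $W$, put $\|W\|_w^2=\sup_{|T|=1}\mathbb E\langle T,W\rangle^2$. Applying Cauchy–Schwarz to each coordinate of $W'$ gives
$$|\mathbb E[W\otimes W']|^2\le\|W\|_w^2\,\mathbb E|W'|^2.\tag{2}$$
Call a tame vector field $v$ *diffuse* if $\|\nabla^jv\|_w\to0$ for $0\le j\le r$. Write $D=r+1$, and let $(\nabla v)u=\sum_\alpha u_\alpha\partial_\alpha v$.

**Lemma 3.** *Let $v$ be diffuse.*

*(a) $\mathbb E\,(D|v|^2-|\nabla v|^2)_+\to0$.*

*(b) If $g$ is a tame scalar, $u=\nabla g$, and $\tau>0$ is fixed, then*
$$\mathbb E\Big(D|v|^2+\frac{|(\nabla v)u|^2}{|u|^2+\tau}-|\nabla v|^2\Big)_+\to0 .$$

*Proof of (a).* Fix $\eta>0$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,\eta]$ and equals one on $[2\eta,\infty)$. The function $\psi=\chi(D|v|^2-|\nabla v|^2)$ is tame.

Let $B$ be a uniform bound on $|v|$, and put $\nu=v/|v|$. Where $\psi\ne0$,
$$|v|^2\ge\eta/D,\qquad|\nabla\nu|^2\le|\nabla v|^2/|v|^2\le D-\eta/B^2 .$$
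Fix an integer $q\ge1$ and set $F=\psi\,\nu^{\otimes q}$. Since $|v|$ is bounded below on the support of $\psi$, we have $F=\tilde\psi\,v^{\otimes q}$ for a tame scalar $\tilde\psi$.

Let $l<qD$. By Leibniz's rule, $\mathbb E\nabla^lF$ is a sum of $(q+1)^l$ index permutations of tensors
$$\mathbb E\big[\nabla^{l_0}\tilde\psi\otimes\nabla^{l_1}v\otimes\cdots\otimes\nabla^{l_q}v\big],\qquad l_0+\dots+l_q=l.$$
In each term, $l_i\le r$ for some $i\ge1$. Apply (2) with $W=\nabla^{l_i}v$ to see that the term tends to zero. By (H2),
$$\mathbb E|\nabla F|^2\ge qD\,\mathbb E\psi^2-o(1).$$

On the other hand, every derivative of $\nu$ is orthogonal to $\nu$. Hence
$$|\nabla F|^2=|\nabla\psi|^2+q\psi^2|\nabla\nu|^2\le|\nabla\psi|^2+q(D-\eta/B^2)\psi^2 .$$
Comparing the two bounds gives
$$\limsup\mathbb E\psi^2\le\frac{B^2}{q\eta}\sup_{n,x}|\nabla\psi|^2.$$
The function $\psi$ does not depend on $q$, so $\mathbb E\psi^2\to0$. Therefore $\mathbb P(D|v|^2-|\nabla v|^2\ge2\eta)\to0$ for every $\eta>0$. Uniform boundedness gives (a).

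*Proof of (b).* We first show that $(\nabla v)\omega$ is diffuse for every tame vector field $\omega$. Take $j\le r$ and a unit tensor $T$. Leibniz's rule writes $\langle T,\nabla^j((\nabla v)\omega)\rangle$ as $2^j$ terms. Each is bounded by $|\nabla F|\,|\nabla^{j-i}\omega|$ for some $i\le j$, where $F$ is a contraction of $T$ against all indices of $\nabla^iv$.

This $F$ is tame uniformly in $T$, and $\mathbb E|F|^2\le\|\nabla^iv\|_w^2\to0$. By (1), $\mathbb E|\nabla F|^2\to0$ uniformly in $T$, which proves the claim.

Now put $w=(\nabla v)u/(|u|^2+\tau)$. By the claim, $v_c=v-(g-c)w$ is diffuse for every constant $c$. The expression $D|v_c|^2-|\nabla v_c|^2$ is a quadratic polynomial in $c$ with uniformly bounded coefficients. Let $c$ range over a bounded interval containing all values of $g$. Applying (a) on finite nets of this interval yields
$$\mathbb E\sup_c\,(D|v_c|^2-|\nabla v_c|^2)_+\to0 .$$
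At a point $x$, take $c=g(x)$. There $v_c=v$, and
$$|\nabla v_c|^2=|\nabla v-w\otimes u|^2=|\nabla v|^2-(|u|^2+2\tau)|w|^2\le|\nabla v|^2-\frac{|(\nabla v)u|^2}{|u|^2+\tau}.$$
This proves (b). ∎

### A.3 Proof of Theorem 1 (Isoperimetry Beyond a Few Features)

Suppose that the theorem fails for some $r,\varepsilon,\delta$. For each $n\ge1$, take a counterexample with $R=n$. Its behavior $A$ is nonempty.

Let $G$ be the distance to $A$ in the norm $\max\{\|\Delta\|_{\mathcal F},|\Delta|/n\}$. Then $\{G<\varepsilon\}\subseteq A+K(\varepsilon,n)$. Almost everywhere, $\nabla G$ lies in the dual unit ball, which is the convex hull of the $\pm f_i$ and the Euclidean ball of radius $1/n$. Thus $|\nabla G|\le1$, and the nearest point $\zeta(x)\in\operatorname{conv}\{\pm f_i\}$ satisfies $|\nabla G-\zeta|\le1/n$.

Choose $S$ by Lemma 2 for $\zeta(X)$ and $k=n(\log m)^r$. Put $\kappa=r+2$ and $\mathcal I=\Phi'\circ\Phi^{-1}$, so that $\mathcal I\mathcal I''=-1$.

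**Step 1: the smoothed gradient is diffuse.** Fix $\rho\in(0,1)$ and a smooth $\phi:\mathbb R\to[0,1]$ with bounded first and second derivatives. By (H1), $g_0=U_\rho(\phi\circ G)$ is tame. We claim that
$$v_0=\Pi\nabla g_0=\rho\,U_\rho\big(\phi'(G)\Pi\nabla G\big)$$
is diffuse.

Let $j\le r$, and view a unit tensor $T$ as a map $(\mathbb R^p)^{\otimes j}\to\mathbb R^p$. By (H1),
$$\mathbb E|\langle T,\nabla^jv_0\rangle|\le C\,\mathbb E\big|\langle\Pi\zeta,TH_j(Z)\rangle\big|+C/n .$$
Here $\zeta$ is evaluated at the standard Gaussian $\rho X+\sigma Z$, and $C$ depends only on $r,\rho,\phi$.

Split the singular value decomposition as $T=T_1+T_2$, where $T_1$ contains the singular values exceeding
$$\lambda=n^{-1/4}(\log m)^{-r/2}.$$
The projector $P$ onto the range of $T_1$ has rank at most $\lambda^{-2}$. Lemma 2 gives
$$\mathbb E|P\Pi\zeta|^2\le\lambda^{-1}k^{-1/2}=n^{-1/4}.$$
Since $\mathbb E|T_1H_j|^2\le j!$, the contribution of $T_1$ is $O(n^{-1/8})$.

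The contribution of $T_2$ is at most $\mathbb E\max_i|\langle T_2^\top\Pi f_i,H_j\rangle|$. Each of these $m$ polynomials has degree at most $j$ and $L_2$ norm at most $\lambda\sqrt{j!}$. By (H3) with $q=2+\log m$, the expected maximum is at most
$$m^{1/q}(q-1)^{j/2}\lambda\sqrt{j!}=O(n^{-1/4}).$$
Hence $\langle T,\nabla^jv_0\rangle\to0$ in $L_1$, uniformly in $T$. These variables are uniformly bounded, so the same holds in $L_2$. This proves the claim.

**Step 2: a conditional Bobkov inequality.** We show that, for every such $\phi$,
$$\mathbb E\Big(\mathcal I(\mathbb E_y\phi(G))-\mathbb E_y\big[\mathcal I(\phi(G))+\kappa^{-1/2}|\phi'(G)|\big]\Big)_+\to0.\tag{3}$$
Since $\mathcal I$ is uniformly continuous, we may assume that $\phi$ takes values in a compact subinterval of $(0,1)$.

Let $Q_s$ be the Ornstein–Uhlenbeck semigroup in $z$ alone, with generator $\mathcal L=\Delta_z-z\cdot\nabla_z$. Fix $\tau>0$ and put
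$$g=Q_sg_0,\qquad u=\nabla g,\qquad v=\Pi u=e^{-s}Q_sv_0,\qquad J=\sqrt{\mathcal I(g)^2+(|u|^2+\tau)/\kappa}.$$
The gradient $u$ includes the $y$ directions. Differentiation commutes with $Q_s$ up to factors $e^{-s}$ on the $z$ indices. Hence $g$ is tame uniformly in $s$, and $v$ is diffuse.

We have $\partial_sg=\mathcal Lg$ and $\partial_su=\mathcal Lu-v$. Symmetry of the Hessian gives $|\nabla_zu|=|\nabla v|$ and $\tfrac12\nabla_z|u|^2=(\nabla v)u$. Therefore
$$\tfrac12(\mathcal L-\partial_s)J^2=(\mathcal I'(g)^2-1)|v|^2+\kappa^{-1}\big(|\nabla v|^2+|v|^2\big),$$
$$J\nabla_zJ=\mathcal I(g)\mathcal I'(g)\,v+\kappa^{-1}(\nabla v)u .$$
Cauchy–Schwarz in the second identity gives
$$|\nabla_zJ|^2\le\mathcal I'(g)^2|v|^2+\frac{|(\nabla v)u|^2}{\kappa(|u|^2+\tau)} .$$
Since $\tfrac12(\mathcal L-\partial_s)J^2=J(\mathcal L-\partial_s)J+|\nabla_zJ|^2$ and $\kappa-1=D$, we obtain
$$\kappa J\,(\mathcal L-\partial_s)J\ \ge\ |\nabla v|^2-\frac{|(\nabla v)u|^2}{|u|^2+\tau}-D|v|^2 .$$

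By Lemma 3(b), the negative part of the right side tends to zero in $L_1$ for each $s$. It is also uniformly bounded. Moreover, $J\ge\sqrt{\tau/\kappa}$ and $\mathbb E_y\mathcal LJ=0$. Integrating over a fixed interval $[0,s_1]$ and using dominated convergence gives
$$\mathbb E_y\mathcal I(Q_{s_1}g_0)\le\mathbb E_y\big[\mathcal I(g_0)+\kappa^{-1/2}|\nabla g_0|\big]+\sqrt\tau+o_{L_1}(1).$$

It remains to remove the smoothing. We have $\|Q_{s_1}g_0-\mathbb E_yg_0\|_2\le e^{-s_1}$ and $|\nabla g_0|\le U_\rho|\phi'(G)|$. By (H2), applying $U_\rho$ changes $\phi(G)$ and $|\phi'(G)|$ by $O_\phi(\sqrt{1-\rho})$ in $L_2$. The limit superior in (3) is therefore at most
$$O_\phi\big(e^{-s_1}+\sqrt{1-\rho}\big)+\sqrt\tau.$$
Letting $s_1\to\infty$, $\rho\to1$ and $\tau\to0$ proves (3).

**Step 3: integration.** Fix $\eta\in(0,\varepsilon)$ and $\alpha\in(0,1/2)$. Take a smooth nonincreasing $\phi$ that equals one on $(-\infty,0]$ and zero on $[\eta,\infty)$. Define $\beta(t)=\mathbb E_y\phi(G-t)$ for $0\le t\le\varepsilon-\eta$. This function is nondecreasing, and
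$$\beta(0)\ge a_S,\qquad\beta(\varepsilon-\eta)\le\mathbb P(G<\varepsilon\mid y),\qquad\beta'(t)=\mathbb E_y|\phi'(G-t)|.$$

Apply (3) to each translate of $\phi$. This gives
$$\mathcal I(\beta(t))\le\kappa^{-1/2}\beta'(t)+e(t),$$
where $e(t)\ge0$ is the sum of $\mathbb E_y\mathcal I(\phi(G-t))$ and the positive part in (3). The function $t\mapsto\mathcal I(\phi(G-t))$ is at most one and vanishes outside an interval of length $\eta$. Dominated convergence therefore gives
$$\limsup\mathbb E\int e(t)\,dt\le\eta.$$

If $a_S\ge\alpha$ and $\beta(\varepsilon-\eta)\le1-\alpha$, then $\beta$ stays in $[\alpha,1-\alpha]$. In that case
$$(\Phi^{-1}\circ\beta)'\ge\sqrt\kappa\,\big(1-e/\mathcal I(\alpha)\big).$$
Integrate this inequality and use that $\Phi$ is $1$-Lipschitz. We get
$$\Psi_{\varepsilon\sqrt\kappa}(a_S)-\mathbb P(G<\varepsilon\mid y)\le\Psi_{\varepsilon\sqrt\kappa}(\alpha)+\sqrt\kappa\Big(\eta+\frac{\int e}{\mathcal I(\alpha)}\Big).$$
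This bound also holds in the two excluded cases, where the left side is at most $\Psi_{\varepsilon\sqrt\kappa}(\alpha)$.

Choose $\alpha$ small, then $\eta$ small. The expectation of the right side is below $\delta$ for large $n$. This contradicts the choice of the instances. ∎

### A.4 Proofs of Lemma 1 and Theorem 2 (Guarantee for SHORE)

**Proof of Lemma 1.** Put $B=\{z:\rho Y+\sigma z\in A\}$ and $\beta(t)=\mathbb P(Z+t\in B)$, with a fresh Gaussian $Z$. We must maximize the $1$-Lipschitz function $\beta$ over $K'=(\rho/\sigma)K(\varepsilon_0,R)$. This convex set lies in a ball of constant radius $R'$ and contains a ball of constant positive radius.

Let $T_l=\mathbb E[\mathbf 1_BH_l]$, so that $\beta(t)=\sum_l\langle T_l,t^{\otimes l}\rangle/l!$. Let $M$ be the second-moment matrix of $\nabla U_{1/\sqrt2}\mathbf 1_B$. By (H1) and (H2),
$$M=\mathbb E\Big[\mathbf 1_B\Big(\tfrac{Z_0+Z_1}{\sqrt2}\Big)\mathbf 1_B\Big(\tfrac{Z_0+Z_2}{\sqrt2}\Big)Z_1Z_2^\top\Big],\qquad w^\top Mw=\sum_{l\ge0}\frac{|T_{l+1}w|^2}{2^{l+1}\,l!},$$
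where the $Z_i$ are independent standard Gaussians. In particular, $\operatorname{tr}M\le1$. Cauchy–Schwarz gives
$$\langle w,\nabla\beta(t)\rangle^2\le2e^{2|t|^2}\,w^\top Mw .$$

With $O(p^2/(\lambda^2\delta))$ queries, compute a symmetric $\widehat M$ such that $|\widehat M-M|\le\lambda$ with probability at least $1-\delta/2$. Let $W$ be spanned by its eigenvectors with eigenvalue above $2\lambda$. On this event, $\dim W\le1/\lambda$, and $w^\top Mw\le3\lambda$ for unit $w\perp W$. We abort if the dimension is larger. For $|t|\le R'$, it follows that
$$|\beta(t)-\beta(P_Wt)|\le R'e^{R'^2}\sqrt{6\lambda}.$$
Choose the constant $\lambda$ so that this is at most $\theta/16$.

Take a $\theta/16$-net of the radius-$R'$ ball in $W$. It has constant size. For each net point $w$, minimize $|P_Wt-w|$ over $t\in K'$ to accuracy $\theta/16$ by convex programming. One resulting candidate has projection within $3\theta/16$ of the projection of a maximizer. Its value is therefore within $5\theta/16$ of the maximum.

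Finally, estimate $\beta$ at all candidates to accuracy $\theta/4$, with total failure probability $\delta/2$, and return the best. ∎

**Proof of Theorem 2.** We prove the bound with $7\delta$ in place of $\delta$, which suffices. Put $c=\varepsilon\sqrt{r+2}$, and choose the parameters in this order:

- $\varepsilon_0\in(0,\varepsilon)$ with $(\varepsilon-\varepsilon_0)\sqrt{r+2}\le\delta$;
- $\theta>0$ with $\Psi_c(2\theta)\le\delta$;
- $\sigma\in(0,1)$ with $\sigma L\le(\varepsilon-\varepsilon_0)/2$, where $L$ comes from Fact 1;
- $R=R(r,\varepsilon_0,\delta)$ from Theorem 1.

Apply Theorem 1 to $Y$ and the behavior $A'=\{b\ge2\theta\}$. Let $S$ be the resulting set, with span $V$. We have $\mathbf 1_{A'}\ge b-2\theta$. Since $\Pi X$ is independent of $(P_VX,P_VY)$, we also have
$$\mathbb E[b(Y)\mid P_VY]=\mathbb E[a_S\mid P_VY],$$
where $a_S$ refers to $A$ and $X$. Concavity of $\Psi_c$ gives $\Psi_c((s-2\theta)_+)\ge\Psi_c(s)-\delta$. Together with Jensen's inequality, this yields
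$$\mathbb P\big(Y\in A'+K(\varepsilon_0,R)\big)\ge\mathbb E\Psi_c(a_S)-3\delta .$$

On this event, step 2 finds $\Delta$ with $b(Y+\Delta)\ge\theta$, except with probability $\delta$. The vector $Z$ is independent of $(Y,\Delta)$. Fact 1 then gives $X'\in A$ and $|Z'-Z|\le L$, except with probability $\delta$. Since $X'-X=\rho\Delta+\sigma(Z'-Z)$,
$$\|X'-X\|_{\mathcal F}\le(\varepsilon+\varepsilon_0)/2,\qquad|X'-X|\le\varepsilon(R+1).$$
This proves the first assertion.

For norm preservation, return to the original coordinates. There $|h'-h|\le\varepsilon(R+1)\|\Gamma\|_{\rm op}^{1/2}$. The Gaussian Poincaré inequality gives $\operatorname{Var}|h|\le\|\Gamma\|_{\rm op}$. For large $p_{\rm eff}$, it follows that $|h|\ge\frac12\sqrt{\operatorname{tr}\Sigma}$ except with probability $\delta$. A union bound gives $\|h\|_{\mathcal F}\le1+\sqrt{2\log(2m/\delta)}$ except with probability $\delta$.

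On these events, $x=|h|h'/|h'|$ satisfies
$$\|x-h'\|_{\mathcal F}\le\frac{|h'-h|}{|h'|}\,\|h'\|_{\mathcal F}=O_{r,\varepsilon,\delta}\Big(\sqrt{\log m/p_{\rm eff}}\Big).$$
This is at most $(\varepsilon-\varepsilon_0)/2$ when $p_{\rm eff}\ge C\log m$ and $C$ is large. Scale invariance gives $x\in A$. ∎

### A.5 Proof of Theorem 3 (Optimality)

Put $D=r+1$, fix a small $\eta>0$, and let $n=\lfloor\log m/(3D\log(3/\eta))\rfloor$. Write a point of $\mathbb R^p$ as $(x_1,\dots,x_D,Y,x_0)$. Here $x_j\in\mathbb R^n$ for $j\geq1$, $Y\in(\mathbb R^n)^{\otimes D}$, and $x_0$ contains the unused coordinates. These blocks fit for large $m$. Let
$$\|Y\|_{\rm inj}=\max_{|e_j|=1}\langle Y,e_1\otimes\cdots\otimes e_D\rangle.$$

**The dictionary.** Take all unit vectors
$$(b_1,\dots,b_D,\ \lambda\,e_1\otimes\cdots\otimes e_D,\ 0),$$
where $(b_1,\dots,b_D,\lambda)$ ranges over an $\eta$-net of $S^{Dn}$ and each $e_j$ ranges over an $\eta$-net of $S^{n-1}$. There are at most $(3/\eta)^{2Dn+1}\le m$ of them. Repeat features if needed to obtain $m$.

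Optimizing first over the $e_j$ and then over $(b,\lambda)$ shows that $\|\Delta\|_{\mathcal F}\le\varepsilon$ implies
$$\Big(\sum_{j=1}^D|\Delta_j|^2+\|\Delta_Y\|_{\rm inj}^2\Big)^{1/2}\le\varepsilon':=\frac{\varepsilon}{(1-D\eta)^2}.\tag{4}$$

**The behavior.** Write $\hat x_j=x_j/|x_j|$, and define
$$E(x)=\langle Y,\hat x_1\otimes\cdots\otimes\hat x_D\rangle.$$
Let $A$ consist of the points with $x_1,\dots,x_D\ne0$ and
$$E(x)\ge-\Phi^{-1}(a)\,|x_1|/\sqrt n .$$
Both sides are homogeneous of degree one, so $A$ is scale invariant. Under the Gaussian law, $E$ is exactly standard normal.

**Steering is limited.** With probability tending to one, the following three statements hold.

- Each $x_j$, $j\ge1$, has norm $(1+o(1))\sqrt n$.
- For each $j$, contracting $Y$ with all $\hat x_l$, $l\ne j$, gives a vector of norm $(1+o(1))\sqrt n$.
- $\|Y\|_{\rm inj}=O_D(\sqrt n)$.

The first two concern norms of standard Gaussian vectors in $\mathbb R^n$. The third follows from a net and a union bound.

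On this event, an edit satisfying (4) changes $\hat x_j$ by at most $(1+o(1))|\Delta_j|/\sqrt n$. Expand $E(x+\Delta)$ multilinearly. The term containing $\Delta_Y$ is at most $\|\Delta_Y\|_{\rm inj}$. The terms containing $Y$ and two or more of the changes in the $\hat x_j$ total $O(n^{-1/2})$. Hence, uniformly over the edits,
$$E(x+\Delta)-E(x)\le\|\Delta_Y\|_{\rm inj}+\sum_{j=1}^D|\Delta_j|+o(1)\le\varepsilon'\sqrt{D+1}+o(1).$$
Also $|x_1+\Delta_1|/\sqrt n=1+o(1)$. The probability that any edit succeeds is therefore at most $\Psi_{\varepsilon'\sqrt{r+2}}(a)+o(1)$. Taking $\eta$ small proves statement 2.

**Prediction is impossible.** Given $V$, let $W$ be its image under projection onto the $Y$ block. Then $P_Vh$ is a function of $(x_0,\dots,x_D,P_WY)$. Put $e=\hat x_1\otimes\cdots\otimes\hat x_D$. Conditionally on those variables, $E$ is normal with mean $\langle P_WY,e\rangle$ and variance $1-|P_We|^2$.

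Since $\mathbb E[ee^\top]$ is $n^{-D}$ times the identity,
$$\mathbb E\langle P_WY,e\rangle^2=\mathbb E|P_We|^2=\frac{\dim W}{n^D}\le O_{D,\eta}(c).$$
Also $|x_1|/\sqrt n\to1$ in probability. For small $c$ and large $m$, the conditional probability of $A$ is thus within $\delta$ of $a$ in $L_1$, uniformly in $V$. Jensen's inequality passes this bound to conditioning on $P_Vh$, which proves statement 1. ∎

### A.6 Proofs of Theorem 4 and Corollary 2 (Explicit Bounds)

**Proof of Theorem 4.** Almost everywhere, $\nabla G\in\operatorname{conv}\{\pm f_i\}$. Apply Lemma 2 to $\nabla G$, with $k$ equal to the stated bound on $|S|$.

Let $M(y)$ be the lower conditional median of $G$. It is $1$-Lipschitz in the Euclidean norm, so $W=G-M$ satisfies $|\nabla W|\le2$ and $\Pi\nabla W=\Pi\nabla G$. For $t\ge0$ and $s=4/\sqrt d$, put
$$g=\min\{(W-t)_+,s\},\qquad w=\Pi\nabla g=\mathbf 1_{\{t<W<t+s\}}\Pi\nabla G .$$

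The quantity $\mathbb E\operatorname{Var}(g\mid y)$ is the squared mass of the Hermite coefficients of $g$ that involve $z$. Those of total degree at most $d$ are bounded by the squared mass of $w$ in degrees below $d$. The others are bounded by $\mathbb E|\nabla g|^2/d$. Thus, for $\rho\in(0,1)$,
$$\mathbb E\operatorname{Var}(g\mid y)\le\rho^{-d}\,\mathbb E\langle w,U_\rho w\rangle+\frac4d\,\mathbb P(W>t).$$

Choose $\rho^{-2}=1+(\log m)/d$ and $q=1+\rho^{-2}$. Since $U_\rho w$ takes values in $V^\perp$, (H3) and Lemma 2 give
$$\mathbb E\langle w,U_\rho w\rangle\le\mathbb E\max_i|U_\rho\langle f_i,w\rangle|\le m^{1/q}k^{-1/2}\le e^dk^{-1/2}.$$
By our choice of $k$, the first term in the variance bound is at most $2^{-j}/d$.

Conversely, $\mathbb P(g=0\mid y)\ge1/2$. Hence
$$\mathbb E\operatorname{Var}(g\mid y)\ge\tfrac12\mathbb Eg^2\ge\frac8d\,\mathbb P(W\ge t+s).$$
Combining the two bounds gives
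$$\mathbb P(W\ge t+s)\le\tfrac12\mathbb P(W>t)+2^{-j-3}.$$
Iterate from $\mathbb P(W>0)\le1/2$ to obtain $\mathbb P(W\ge js)\le2^{-j}$. The same argument applies to $-W$. ∎

**Proof of Corollary 2.** Apply Theorem 4 to the $\|\cdot\|_{\mathcal F}$-distance $G$ to $A$. The choices of $j$ and $d$ give
$$\mathbb P(|G-M|\ge\varepsilon/2)\le a\delta/2.$$
Since $G=0$ on $A$, we have $\mathbb P(M<\varepsilon/2)\ge a/2$. By averaging, some $y^*$ satisfies $M(y^*)<\varepsilon/2$ and
$$\mathbb P\big(|G(y^*,z)-M(y^*)|\ge\varepsilon/2\big)\le\delta.$$
In whitened coordinates, clamping replaces $(y,z)$ by $(y^*,z)$. The clamped point therefore has $G<\varepsilon$ with probability at least $1-\delta$. ∎

**Necessity of the exponent.** For $\varepsilon\le1/2$, apply Theorem 3 with $a=1/2$, $\delta=0.01$ and $r+2=\lfloor\varepsilon^{-2}\rfloor$. The distance $G$ to the resulting behavior satisfies
$$\mathbb P(G<\varepsilon)\le\Phi(1)+0.01<0.86.$$
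Suppose that a function $M$ of at most $c(\log m)^{r+1}$ features satisfied $\mathbb P(|G-M|\ge\varepsilon/2)\le0.01$. Statement 1 of Theorem 3 would give
$$\tfrac12\mathbb P(M\ge\varepsilon/2)-0.01\le\mathbb P(h\in A,\ M\ge\varepsilon/2)\le0.01.$$
It would follow that $\mathbb P(G<\varepsilon)\ge0.95$, a contradiction. ∎
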